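# Partial Identification via Semidefinite Optimal Transport under Negative Dependence across Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) yields sharp bounds on cross-world causal estimands when units are i.i.d. Quotas, capacity limits and conserved totals make potential outcomes negatively dependent across units. We show that, in Bernoulli-randomized experiments without interference, such dependence can shrink the bounds, sometimes to a point. For finite covariate and outcome spaces, we add one linear matrix inequality to the multi-arm conditional OT program and obtain a confidence bound that is valid for every finite population. For large exchangeable cohorts that are weakly dependent, nondegenerate and aperiodic, this bound converges to the value of the new program, and no valid procedure does better with polynomially many cohorts. Two further results give point identification. (i) In large cohorts with a common limiting composition, a one-sided cap within a bounded number of standard deviations of one arm's total identifies its covariance with another arm whose fluctuations are light-tailed. (ii) In a stationary short-range field, one zero of the spectral density of a light-tailed scalar control outcome identifies its entire joint law with any other arm, whatever that arm's measurement space.

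## 1 Introduction

Each unit in an experiment receives one arm, so quantities such as the fraction harmed by treatment are in general only bounded. OT describes these bounds. The data reveal the law of each potential outcome, and one optimizes over the couplings of those laws (Gao et al., 2024). Covariates tighten the result through conditional OT (Ji et al., 2023) or its mirror relaxation (Lin et al., 2025).

A first question, raised by Anonymous (n.d.), is how competition and capacity restrict the admissible couplings. That work places the constraints on the assignment kernels. However, for i.i.d. units under randomization, every conditional coupling fits the data, so conditional OT remains the ceiling. Scarcity can also act on the potential outcomes themselves. Classes are formed to balance unrecorded ability, sites cap their number of severe cases, and control outcomes may record an earlier zero-sum allocation. Units are then dependent even when treatment has no spillovers.

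A second question is whether this dependence is merely another covariate. Matched partners can inform bounds (Gadbury et al., 2004). Multiple trials with invariant transitions (Wu & Mao, 2025) or support restrictions (Koch & Imai, 2026) can identify the joint law. Closest to our setting, the randomization distribution of one fixed population depends on its joint table (Copas, 1973), although a single experiment reveals little about it (Chen et al., 2025). We study the range between a fixed population and i.i.d. sampling. In that range, the gain can occur even when other units do not help predict a missing outcome.

Our contributions are as follows. (i) For finite types, we determine the exact limit of valid inference from polynomially many large, exchangeable, regular cohorts. It is conditional OT with one semidefinite constraint (Theorems 1 and 2). (ii) For non-Gaussian cohort fluctuations, we bound the unidentified covariance by a tail exponent. A one-sided cap removes it entirely when the other arm is light-tailed (Theorem 3). (iii) For stationary short-range fields, we show that one conserved scalar identifies a whole two-arm joint law, with a converse for Gaussian control fields (Theorem 4).

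## 2 Preliminaries

The arms are $\mathcal A=\{0,\dots,K\}$ with $K\ge1$. Each unit independently receives arm $a$ with known probability $\rho_a>0$, and we observe $(X,A,Y(A))$. There is no interference. A unit's *type* is
$$U=(X,Y(0),\dots,Y(K))\in\mathcal U=\mathcal X\times\textstyle\prod_a\mathcal Y_a .$$
The spaces $\mathcal Y_a$ may be unrelated to each other. Except in Section 4.5, $\mathcal U$ is finite. We write $\pi(f)=\int f\,d\pi$.

There are $G$ cohorts of $m$ units. Let $\Pi_g$ be the empirical law of the types in cohort $g$, and let $\bar\pi=G^{-1}\sum_g\Pi_g$. For a cost $c:\mathcal U\to[0,1]$, the target is $\bar\pi(c)$. A lower confidence bound $L$ is **valid** if $\Pr(L>\bar\pi(c))\le\alpha$ for every fixed array of types.

Let $\mathcal H$ be the space of functions $\sum_a f_a(x,y_a)$. The conditional mean, given $U$, of any function of $(X,A,Y(A))$ lies in $\mathcal H$. Fix a reference level in $\mathcal X$ and in each $\mathcal Y_a$. Let $v:\mathcal U\to\{0,1\}^p$ list

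- the indicators $\mathbf 1\{X=x\}$ for non-reference $x$, and
- the indicators $\mathbf 1\{X=x,Y(a)=y\}$ for all $x$, all $a$ and non-reference $y$.

Together with the constant function, these form a basis of $\mathcal H$. Multiplying each indicator of the second kind by $\mathbf 1\{A=a\}/\rho_a$ gives an observable vector $\hat v$. It satisfies $\mathbb E[\hat v\mid U]=v(U)$ and $|\hat v|\le b:=(1+\max_a\rho_a^{-2})^{1/2}$.

The design covariance
$$\Sigma(\pi)=\sum_u\pi(u)\,\mathrm{Cov}(\hat v\mid U=u)$$
is linear in $\pi$. Since the entries of $\mathbb E[\hat v\hat v^\top\mid U]$ lie in $\mathcal H$,
$$\Sigma(\pi)-\Sigma(\pi')=\pi'(vv^\top)-\pi(vv^\top)\qquad\text{whenever }\pi(v)=\pi'(v).\tag{1}$$

### 2.1 Baseline problems

Let $\mu=\mathbb E\,v(U)$, which encodes the laws of all pairs $(X,Y(a))$.

**(Baseline 1) Conditional OT.** The bound $\Theta_c(c)=\min\{\pi(c):\pi(v)=\mu\}$ is sharp for i.i.d. units.

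**(Baseline 2) Mirror-relaxed OT.** Giving each arm its own copy of $X$ and penalizing disagreement between the copies gives a value $\Theta_\oplus(\eta)$. It lies between the unconditional bound $\Theta_u$ and $\Theta_c$.

## 3 Our Framework

Suppose a cohort $(U_1,\dots,U_m)$ is exchangeable, with one-unit law $\pi_m$. Put $\mu_m=\pi_m(v)$ and
$$R_m=(m-1)\,\mathrm{Cov}\big(v(U_1),v(U_2)\big),\qquad C_m=\frac1m\mathrm{Cov}\Big(\sum_i v(U_i)\Big).$$
The matrix $R_m$ is identified, because two different units can receive any pair of arms. Moreover,
$$\mathrm{Cov}_{\pi_m}(v)+R_m=C_m\succeq0.\tag{2}$$
This restricts the unobserved cross-arm entries of $\mathrm{Cov}_{\pi_m}(v)$.

**(Semidefinite OT bound)** For given $(\mu,R)$, define
$$\Theta_{\rm sd}(\mu,R)=\min\big\{\pi(c):\ \pi(v)=\mu,\ \ \mathrm{Cov}_\pi(v)+R\succeq0\big\}.\tag{3}$$

Thus $\Theta_u\le\Theta_\oplus(\eta)\le\Theta_c\le\Theta_{\rm sd}$. If $R\succeq0$, the new constraint is vacuous, so only negative dependence matters.

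**Scope and challenges.** Inequality (2) is elementary and is not new. It underlies many-body Bell tests (Tura et al., 2014; Müller-Rigat et al., 2021). Related semidefinite completions appear in errors-in-variables models (Frisch, 1934) and design-based variance bounds (Harshaw et al., 2021). Two things need proof. First, (3) must be estimable without assumptions on the population, although rare cohorts can dominate a variance. Second, the data also reveal correlations among three or more units. We must show that these impose no further usable restriction.

## 4 Theoretical Results

The regular regime is the following. Let $N=m\Pi_1$ be the table of type counts in a cohort. Let $O\in\mathbb Z^q$ list its observed counts in the cells $(x,a,y)$, with one cell omitted.

**Assumption 1 (Regular cohorts).** Cohorts are i.i.d. from an exchangeable law $P_m$, and as $m\to\infty$:

1. *(Nondegeneracy)* $\pi_m\to\pi^\star$, all entries of $\pi^\star$ are positive, and $C_m\to C\succ0$.
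2. *(Weak dependence)* On a fixed complex neighborhood of $0$, the map $z\mapsto\mathbb E e^{\langle z,N\rangle}$ has an analytic logarithm that is uniformly $O(m)$.
3. *(Aperiodicity)* The supremum of $|\mathbb Ee^{i\langle t,O\rangle}|$ over $t$ in the $q$-torus with $|t|\ge m^{-2/5}$ decays faster than every power of $m$.

Condition 2 holds, for example, when a cohort is a random shuffle of independent groups of bounded size. Without covariates, condition 3 follows from the other two (Proposition 2). Under Assumption 1 we write $\mu=\pi^\star(v)$, $R=C-\mathrm{Cov}_{\pi^\star}(v)$, $h=v-\mu$ and $\Theta_{\rm sd}=\Theta_{\rm sd}(\mu,R)$.

### 4.1 General estimand and duality

We view $C$ and $R$ as bilinear forms on $\mathcal H$ that ignore constants.

**Proposition 1 (Dual form and width).** *Under Assumption 1,*
$$\Theta_{\rm sd}=\max_{\Lambda\succeq0}\big\{\Theta_c(c-h^\top\Lambda h)-\mathrm{tr}(\Lambda R)\big\}.$$
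*For $f=f(x,y_a)$ and $g=g(x,y_{a'})$, every $\pi$ feasible in (3) satisfies*
$$|\mathrm{Cov}_\pi(f,g)+R(f,g)|\le\sqrt{C(f,f)\,C(g,g)}.$$

The bound is therefore a quadratically penalized conditional OT problem, with a matrix in place of the mirror parameter. A cross-arm covariance is nearly identified once *either* arm's total fluctuates little.

### 4.2 Estimator and finite-sample validity

Let $\hat\mu_g$ be the mean of $\hat v$ in cohort $g$. Set
$$\hat\mu=\frac1G\sum_g\hat\mu_g,\qquad \hat\Omega=\frac mG\sum_g(\hat\mu_g-\hat\mu)(\hat\mu_g-\hat\mu)^\top,\qquad \varepsilon=\frac{(p+5)b^2}{\alpha\sqrt G}.$$
The observed spread across cohorts must be at least the spread caused by randomization. This suggests the semidefinite program
$$L_{\rm sd}=\min\big\{\pi(c):\ |\pi(v)-\hat\mu|\le\varepsilon,\ \ \Sigma(\pi)\preceq\hat\Omega+\varepsilon I\big\},$$
with $L_{\rm sd}=1$ if it is infeasible.

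**Theorem 1 (Validity and convergence).** *$L_{\rm sd}$ is valid for all $m$ and $G$. Under Assumption 1, as $m,G\to\infty$ at any relative speed,*
$$L_{\rm sd}=\Theta_{\rm sd}(\mu_m,R_m)+O_{\mathbb P}(G^{-1/2}),\qquad \Theta_{\rm sd}(\mu_m,R_m)\to\Theta_{\rm sd}.$$

### 4.3 Sharpness against all valid procedures

**Theorem 2 (The semidefinite bound is sharp).** *Let Assumption 1 hold, and let $G\le m^\kappa$ for some fixed $\kappa<\infty$. For every sequence of valid lower bounds $L$ and every $\delta>0$,*
$$\limsup_{m\to\infty}\Pr(L>\Theta_{\rm sd}+\delta)\le\alpha .$$

The exponent $\kappa$ is arbitrary. For large $\kappa$, correlations of any fixed order can be estimated accurately, yet they cannot improve the bound. The proof builds a competing population from independent blocks of bounded size and matches all observable cumulants up to a chosen order. It follows the moment-matching approach to lower bounds (Lepski et al., 1999). Applying both theorems to $1-c$ gives the sharp upper bound.

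**Proposition 2 (The gain does not come from prediction).** *Suppose $|\mathcal X|=1$ and conditions 1 and 2 of Assumption 1 hold. Then condition 3 holds. Moreover, $U_1$ is asymptotically independent, in total variation, of the observed data of the other units in its cohort.*

Using those data as covariates in conditional OT therefore returns $\Theta_u$ in the limit, whereas $\Theta_{\rm sd}$ can be strictly larger (Example 1).

### 4.4 One-sided capacity constraints

A cap truncates the fluctuations of a total without making their variance small. To exploit it, we use the whole distribution across cohorts. Let $\hat F$ be the empirical distribution function of $\hat\mu_1,\dots,\hat\mu_G$. For a law $Q$ on cohort compositions $\Pi$, let $F_Q$ be the induced distribution function of $\hat\mu_1$. Define
$$\mathcal C=\big\{\mathbb E_Q\Pi:\ \|F_Q-\hat F\|_\infty\le\delta_G\big\},\qquad \delta_G=\sqrt{\tfrac{8(p+1)\log(G+1)}G}+\sqrt{\tfrac{\log(1/\alpha)}{2G}} .$$

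**Theorem 3 (Caps identify covariances).** *For every fixed array, $\Pr(\bar\pi\in\mathcal C)\ge1-\alpha$.*

*Now let cohorts be i.i.d. and $m,G\to\infty$. Suppose $\Pi_1\to\pi^\star$ in probability for a fixed $\pi^\star$, and $\sqrt m(\Pi_1(v)-\nu_m)\Rightarrow\Xi$ for some constants $\nu_m$. Take $f=f(x,y_a)$ and $g=g(x,y_{a'})$. Write them, up to constants, as $\beta^\top v$ and $\gamma^\top v$, and put $\xi=\beta^\top\Xi$ and $\zeta=\gamma^\top\Xi$.*

*(a) Suppose that, for some $\lambda>0$ and all $M>0$,*
$$\mathbb E\exp\{\lambda(\xi^++M)(\zeta^++M)\}<\infty .$$
*Then, uniformly over $\pi\in\mathcal C$, we have $\pi(fg)\ge\pi^\star(fg)-1/\lambda-o_{\mathbb P}(1)$.*

*(b) Suppose $\xi$ is bounded above and $\mathbb Ee^{t|\zeta|}<\infty$ for all $t$. Then, uniformly over $\pi\in\mathcal C$, we have $\pi(fg)=\pi^\star(fg)+o_{\mathbb P}(1)$.*

The analyst does not need to know the cap, or that one exists. Part (a) resembles Beurling's uncertainty principle (Hörmander, 1991). Identification through non-Gaussianity goes back to Reiersøl (1950).

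### 4.5 Conserved totals and distinct measurement spaces

Now consider a single experiment on units $j\in\mathbb Z^d$, with a stationary field of potential outcomes. The control outcome is real and has a finite exponential moment. The other arms take values in arbitrary measurable spaces. Write $V_j=Y_j(0)-\mathbb EY_j(0)$. Two fields are *observationally equivalent* if they give the same law to $(Y_j(a_j))_{j\in F}$ for every finite $F$ and every choice of arms.

A *monomial* is a product $V_{j_1}\cdots V_{j_n}\,\phi(Y_0(a))$ with $\phi$ bounded. A field is **short-range** if $\sum_j|\mathrm{Cov}(M,\tau_jM')|<\infty$ for all monomials $M,M'$, where $\tau_j$ is the shift. Every finitely dependent field is short-range. Let
$$S(\omega)=\sum_j\mathrm{Cov}(V_0,V_j)e^{i\omega\cdot j}$$
be the spectral density. The condition $S(0)=0$ says that the variance of the control total over a large box is negligible relative to its volume.

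**Theorem 4 (One conserved scalar identifies the joint law).** *Let the field be stationary and short-range, with $S(\omega)=0$ for some $\omega$. Fix $a\ne0$.*

*(a) Every observationally equivalent stationary short-range field has the same law of $(Y_0(0),Y_0(a))$. The moments $\mathbb E[V_0\,\phi(Y_0(a))]$ agree even for equivalent stationary fields that are not short-range.*

*(b) If the field is $r$-dependent in the sup norm, then for all $k\ge1$,*
$$\mathbb E\big[V_0^k\,\phi(Y_0(a))\big]=\mathbb E\Big[\phi(Y_0(a))\prod_{l=1}^kW_l\Big],\qquad W_l=-\sum_{0<|j|_\infty\le lr}e^{i\omega\cdot j}V_j .$$
*For known $r$ and $\omega$, each such moment is estimable at rate $n^{-1/2}$ from one experiment on a cube of $n$ units.*

*Conversely, suppose a Gaussian control field has summable covariances and $S>0$ everywhere. Then it belongs to two observationally equivalent short-range fields with different laws of $(Y_0(0),Y_0(1))$.*

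The proof uses a sum rule of the kind known for charged fluids (Martin, 1988). The nested sums $W_l$ act like repeated noisy measurements of $V_0$, as in Kotlarski (1967). The conclusion differs from rigidity (Ghosh & Peres, 2017), in which a missing value is determined by the rest of the field. Example 3 has identification without rigidity.

## 5 Worked Examples

We report three closed-form examples and no simulations.

**Example 1 (Scarce slots).** Take two binary arms and no covariates. A fraction $1-s$ of each cohort, with $0<s\le1$, consists of unrecorded pairs in which exactly one member succeeds under control. All other control outcomes, and all treated outcomes, are independent fair coins. Assumption 1 holds with $C=\mathrm{diag}(s,1)/4$. For the harm rate $\Pr(Y(0)=1,Y(1)=0)$, OT gives $[0,1/2]$. The constraint in (3) reads $|\mathrm{Cov}_\pi(Y(0),Y(1))|\le\sqrt s/4$, so the sharp interval is
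$$\Big[\frac{1-\sqrt s}4,\ \frac{1+\sqrt s}4\Big].$$

**Example 2 (Enrollment cap).** Draw binary potential outcomes i.i.d., and condition on $\sum_iY_i(0)\le m\,\mathbb EY(0)+B\sqrt m$ with $B\ge0$. Then $\Xi$ is a Gaussian vector conditioned on a half-space. By Theorem 3(b), the harm rate is consistently bracketed for every fixed $B$. Learning can be slow. By Hoeffding's inequality, the cap changes each cohort's law by at most $e^{-2B^2}$ in total variation, so at least of order $e^{2B^2}$ cohorts are needed.

**Example 3 (Local transfers).** Let $d\ge3$. Let $Y_j(0)$ be the net inflow to $j$ from independent standard Gaussian transfers along lattice edges, and let $Y(1)$ be independent standard Gaussian white noise. Then $S(\omega)=2\sum_l(1-\cos\omega_l)$ vanishes at $0$, so Theorem 4 applies. By Kolmogorov's interpolation formula, the variance of $Y_0(0)$ given all other units is the harmonic mean $\sigma^2$ of $S$, which is positive for $d\ge3$. Conditional OT given *every potential outcome of every other unit* still allows any cross-arm covariance in $[-\sigma,\sigma]$.

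## 6 Conclusion and Discussion

Capacity constraints restrict counterfactual couplings when they act on potential outcomes. In regular cohorts, their entire usable content is one matrix inequality. Caps and conservation laws go further and can give point identification.

The results have limits. The absence of interference is essential, since spillovers could also damp the fluctuations of observed totals. Theorem 2 does not cover singular $C$, recorded networks within cohorts, or superpolynomially many cohorts. Theorem 3 provides no rate. The full-law statement in Theorem 4 assumes short-range dependence of the unobserved joint field, and we do not know whether that assumption can be removed.

## Appendix

The functions $1,v_1,\dots,v_p$ are linearly independent. We may therefore fix a linear map $J$ from $\mathbb R^p$ to signed measures of total mass zero such that $(Jx)(v)=x$.

## A The proof of Proposition 1

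On $\{\pi:\pi(v)=\mu\}$, the Lagrangian of (3) is $\pi(c-h^\top\Lambda h)-\mathrm{tr}(\Lambda R)$. The law $\pi^\star$ satisfies the matrix inequality strictly. Slater's theorem gives strong duality and attainment.

For the second claim, $f,f^2\in\mathcal H$, so $\mathrm{Var}_\pi f+R(f,f)=C(f,f)$. The same holds for $g$. Now apply Cauchy–Schwarz to the semidefinite form $\mathrm{Cov}_\pi+R$. ∎

## B The proof of Theorem 1

**Step 1 (Randomization noise).** Fix the array and put $Z_g=\sqrt m(\hat\mu_g-\Pi_g(v))$. These vectors are independent and centered, with covariances $\Sigma(\Pi_g)$. Each is $m^{-1/2}$ times a sum of $m$ independent centered vectors of norm at most $2b$ and second moment at most $b^2$. Hence $\mathbb E|Z_g|^2\le b^2$ and $\mathbb E|Z_g|^4\le7b^4$. By linearity of $\Sigma$,
$$\mathbb E|\hat\mu-\bar\pi(v)|\le\frac b{\sqrt G},\qquad \mathbb E\Big\|\frac1G\sum_gZ_gZ_g^\top-\Sigma(\bar\pi)\Big\|_F\le\frac{\sqrt7\,b^2}{\sqrt G}.$$

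**Step 2 (Projecting out the population).** Let $T$ and $Z$ be the $G\times p$ matrices with rows $\sqrt m\hat\mu_g$ and $Z_g$. The matrix $T-Z$ is nonrandom. Let $P$ be the orthogonal projection onto the span of its columns and the all-ones vector. Then
$$G\hat\Omega\succeq T^\top(I-P)T=Z^\top Z-Z^\top PZ,$$
and
$$\mathbb E\,\mathrm{tr}(Z^\top PZ)=\sum_gP_{gg}\mathbb E|Z_g|^2\le(p+1)b^2 .$$
The sum of the two errors in Step 1 and $G^{-1}\mathrm{tr}(Z^\top PZ)$ has mean at most $\alpha\varepsilon$. By Markov's inequality, it is at most $\varepsilon$ with probability at least $1-\alpha$. On that event $\bar\pi$ is feasible, so $L_{\rm sd}\le\bar\pi(c)$.

**Step 3 (Convergence).** Define
$$\Psi(x,\Omega)=\min\{\pi(c):\pi(v)=x,\ \Sigma(\pi)\preceq\Omega\}.$$
Put $\Omega_m=m\,\mathrm{Cov}(\hat\mu_1)=C_m+\Sigma(\pi_m)$, with limit $\Omega^\star=C+\Sigma(\pi^\star)$. By (1), $\Psi(\mu_m,\Omega_m)=\Theta_{\rm sd}(\mu_m,R_m)$ and $\Psi(\mu,\Omega^\star)=\Theta_{\rm sd}$.

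The function $\Psi$ is convex. It is finite near $(\mu,\Omega^\star)$, because $\pi^\star+J(x-\mu)$ is feasible there. Hence it is Lipschitz near that point.

By condition 2 and Cauchy's estimates, the cumulants of $N$ are $O(m)$. So $\sqrt m(\hat\mu_1-\mu_m)$ has bounded fourth moments, and $|\hat\mu-\mu_m|+\|\hat\Omega-\Omega_m\|=O_{\mathbb P}(G^{-1/2})$. Since $L_{\rm sd}=\min_{|x-\hat\mu|\le\varepsilon}\Psi(x,\hat\Omega+\varepsilon I)$ whenever this minimum is finite, the claims follow. ∎

## C The proof of Theorem 2

**Step 0 (Setup).** Mix an optimizer of (3) with a small amount of $\pi^\star$. This gives a law $\pi'$ with positive entries such that
$$\pi'(v)=\mu,\qquad C':=\mathrm{Cov}_{\pi'}(v)+R\succ0,\qquad \pi'(c)\le\Theta_{\rm sd}+\delta/4 .$$
Fix an integer $k\ge2$ with $2(k+1)/5\ge\kappa+q+2$. For $F$ analytic near $0\in\mathbb C^p$, let $[F]$ be its Taylor polynomial of degree $k$. We work in the affine space $\mathcal E$ of real polynomials in $s$ with degree at most $k$ and constant term $1$.

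Let $\Phi_m(z)=\mathbb E\prod_{i\le m}z(U_i)$ for $z:\mathcal U\to\mathbb C$. Setting $t=0$ on the omitted cell, we have
$$\mathbb Ee^{i\langle t,O\rangle}=\Phi_m(z_t),\qquad z_t(u)=\sum_a\rho_ae^{it_{(x,a,y_a)}}.\tag{4}$$
The function $z_t$ lies in the complex span of $\mathcal H$.

**Step 1 (What one block must match).** Put $\Gamma_m(s)=m^{-1}\log\Phi_m(1+s\cdot h)$. By condition 2, $\Gamma_m$ is analytic and bounded on a fixed neighborhood of $0$. Its Taylor coefficients are therefore bounded uniformly in $m$. Expanding,
$$\Gamma_m(s)=s\cdot\pi_m(h)+\tfrac12s^\top\big(C_m-\pi_m(hh^\top)\big)s+O(|s|^3).$$
Define
$$\tau_{\ell,m}=\big[\exp\{\ell\,\Gamma_m(s/\sqrt\ell)\}\big],\qquad \tau=\big[\exp(s^\top Rs/2)\big].$$
Since $\pi_m(h)\to0$ and $C_m-\pi_m(hh^\top)\to R$,
$$\lim_{\ell\to\infty}\limsup_{m\to\infty}\|\tau_{\ell,m}-\tau\|=0.\tag{5}$$

**Step 2 (What deterministic blocks supply).** For $x\in\mathbb R^p$ and large $\ell$, rounding gives types $u_1,\dots,u_\ell$ whose empirical law is $\pi'+\ell^{-1/2}Jx+O(1/\ell)$. Taking logarithms and using $\pi'(h)=0$, we find that as $\ell\to\infty$,
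$$\psi_\ell(x):=\Big[\prod_{i\le\ell}\big(1+s\cdot h(u_i)/\sqrt\ell\big)\Big]\longrightarrow\psi(x):=\Big[\exp\big\{s\cdot x-\tfrac12s^\top\mathrm{Cov}_{\pi'}(v)s\big\}\Big].$$
The average of $\psi(x)$ over $x\sim\mathcal N(0,C')$ is $\tau$.

The points $\psi(x)$ affinely span $\mathcal E$. Indeed, the coefficients of $[e^{s\cdot x}]$ are multiples of distinct monomials in $x$. Multiplication by a fixed series with constant term $1$ is an affine bijection of $\mathcal E$.

It follows that $\tau$ is interior to the convex hull of $\{\psi(x)\}$. Otherwise some nonconstant affine function would vanish at $\tau$ and be nonnegative at every $\psi(x)$. Because the Gaussian has full support, it would vanish at every $\psi(x)$, which is a contradiction.

**Step 3 (Exact matching).** Choose $x_1,\dots,x_n$ and $\epsilon_0>0$ so that the convex hull of the $\psi(x_j)$ contains the ball $B(\tau,2\epsilon_0)$. Fix $\ell_0$ so large that, for both $\ell\in\{\ell_0,\ell_0+1\}$:

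- $\|\psi_\ell(x_j)-\psi(x_j)\|\le\epsilon_0$ for all $j$;
- each of these $n$ blocks has mean cost at most $\pi'(c)+\delta/4$;
- $\|\tau_{\ell,m}-\tau\|\le\epsilon_0/2$ for all large $m$, which is possible by (5).

Comparing support functions shows that the convex hull of the $\psi_\ell(x_j)$ contains $B(\tau,\epsilon_0)$.

Let $\upsilon_\ell$ be the mean of $[\prod_{i\le\ell}(1+s\cdot h(U_i)/\sqrt\ell)]$ under the uniform law on $\mathcal U^\ell$. Fix $w\in(0,\delta/4)$ so small that $(\tau_{\ell,m}-w\upsilon_\ell)/(1-w)\in B(\tau,\epsilon_0)$ for all large $m$. This point is a convex combination of the $\psi_\ell(x_j)$. We thus obtain a block law, with weight $w$ on the uniform law and the remaining weight on the deterministic blocks, whose mean polynomial is exactly $\tau_{\ell,m}$. After rescaling $s$, this means that
$$\log\mathbb E\prod_{i\le\ell}\big(1+s\cdot h(U_i)\big)\ \text{ agrees with }\ \ell\,\Gamma_m(s)\ \text{ through order }k.\tag{6}$$

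For large $m$, split the cohort into independent blocks of sizes $\ell_0$ and $\ell_0+1$ with these laws, and shuffle the units uniformly. Call the resulting law $P'_m$ and its generating function $\Phi_m'$. Its mean cost is at most $\Theta_{\rm sd}+3\delta/4$.

**Step 4 (Indistinguishability).** Constants in this step do not depend on $m$. The blocks have bounded size, so $\log\Phi_m'$ is analytic and $O(m)$ on a fixed neighborhood of the constant function $1$. The same holds for $\log\Phi_m$, by condition 2.

Every $z$ near $1$ in the complex span of $\mathcal H$ has the form $z_0(1+s\cdot h)$, with $z_0$ a scalar and $|s|=O(\|z-1\|)$. Both generating functions are homogeneous of degree $m$. By (6) and Cauchy's estimates,
$$|\log\Phi_m(z)-\log\Phi_m'(z)|=O\big(m\|z-1\|^{k+1}\big).$$
Characteristic functions have modulus at most $1$, and the exponential is $1$-Lipschitz on the left half-plane. So for $|t|\le m^{-2/5}$,
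$$|\Phi_m(z_t)-\Phi_m'(z_t)|=O\big(m^{1-2(k+1)/5}\big).$$

Now let $|t|\ge m^{-2/5}$. Then $\Phi_m(z_t)$ is superpolynomially small by condition 3. Under $P_m'$, the uniform component ensures that a block's observed count vector equals each of $0,e_1,\dots,e_q$ with probability bounded below. Each block's characteristic function therefore has modulus at most $1-c_0|t|^2$ for some $c_0>0$. Hence $|\Phi_m'(z_t)|\le\exp(-c_1m^{1/5})$ for some $c_1>0$.

The vector $O$ takes at most $(m+1)^q$ values. By (4) and Fourier inversion, its two laws are within
$$O\big(m^{q+1-2(k+1)/5}\big)=O(m^{-\kappa-1})$$
in total variation. Under both laws the observed cohort is a uniform ordering of its counts, so the same bound holds for the cohort's full data. For $G\le m^\kappa$ cohorts, the total variation distance is $O(1/m)$.

**Step 5 (Conclusion).** Under $P_m'$, the law of large numbers for independent blocks gives $\bar\pi(c)\le\Theta_{\rm sd}+\delta$ with probability $1-o(1)$. Validity then gives $\Pr'(L>\Theta_{\rm sd}+\delta)\le\alpha+o(1)$. Step 4 transfers this bound to $P_m$. ∎

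## D The proof of Proposition 2

By conditions 1 and 2 and Chernoff's bound, $N/m\to\pi^\star$ in probability. Moreover, for some $\epsilon_0>0$, we have $\min_uN_u\ge\epsilon_0m$ outside an event of exponentially small probability. Without covariates, any two cells from different arms belong to a common type. Two cells from the same arm can be linked through a cell from another arm.

**Aperiodicity.** If $|t|\ge m^{-2/5}$, some two cells from different arms have frequencies at circular distance at least $c_0m^{-2/5}$. A type $u$ containing both has $|z_t(u)|\le1-c_1m^{-4/5}$. Since $|\Phi_m(z_t)|\le\mathbb E|z_t(u)|^{N_u}$, condition 3 follows.

**Independence.** Let $M$ be the vector of all observed counts from a fixed table whose entries are at least $\epsilon_0m/2$. We claim that, for any two cells $j,j'$, the laws of $M+e_j$ and $M+e_{j'}$ are within $O(m^{-1/2})$ in total variation. By the linking above, we may assume the cells belong to different arms. Take a type containing both. Condition on all assignments except how the units of that type sent to these two arms are split between them. With overwhelming probability there are order $m$ such units. The claim follows because shifting a binomial with order $m$ trials by one changes its law by $O(m^{-1/2})$.

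Since $\Pr(U_1=u\mid N)=N_u/m\to\pi^\star(u)$, conditioning on $U_1=u$ changes the law of $N$ by $o(1)$ in total variation. Fix $N$ and compare $U_1=u$ with $U_1=u'$. In both cases the other units' counts equal $M$ plus one independent cell indicator, where $M$ comes from the table $N-e_u-e_{u'}$. By the claim, the two conditional laws differ by $o(1)$. Exchangeability extends this from the counts to the ordered data. ∎

## E The proof of Theorem 3

**Step 1 (Validity).** If $Q$ is the empirical law of $\Pi_1,\dots,\Pi_G$, then $\mathbb E\hat F=F_Q$ and $\mathbb E_Q\Pi=\bar\pi$. Orthants cut at most $(G+1)^p$ subsets from $G$ points. Symmetrization and Massart's lemma bound $\mathbb E\|\hat F-F_Q\|_\infty$ by the first term of $\delta_G$. McDiarmid's inequality supplies the second term.

**Step 2 (Passing to the limit).** Let $F_m$ be the true distribution function of $\hat\mu_1$. The same bounds give $\|\hat F-F_m\|_\infty\to0$ in probability. For (a), it therefore suffices to prove
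$$\liminf_m\mathbb E_{Q_m}\Pi(fg)\ge\pi^\star(fg)-1/\lambda$$
for every deterministic sequence $Q_m$ with $\|F_{Q_m}-F_m\|_\infty\to0$.

Given $\Pi$, the characteristic function of $\sqrt m(\hat\mu_1-\Pi(v))$ at $t$ is $\exp(-t^\top\Sigma(\Pi)t/2)+o(1)$, uniformly in $\Pi$. Hence $\sqrt m(\hat\mu_1-\nu_m)$ converges in law to $\Xi$ plus an independent $\mathcal N(0,\Sigma(\pi^\star))$ vector. This holds under the truth, and so also under $Q_m$.

The noise has bounded variance, so $\sqrt m(\Pi(v)-\nu_m)$ is tight under $Q_m$. Take any subsequential limit $(\Xi',\Pi')$ of this vector jointly with $\Pi$. Then $\Pi'(v)=\pi^\star(v)$ almost surely. Put
$$\xi'=\beta^\top\Xi',\qquad \zeta'=\gamma^\top\Xi',\qquad D=\pi^\star(fg)-\Pi'(fg).$$
Since $f^2,g^2\in\mathcal H$, identity (1) shows that the form $\Sigma(\Pi')-\Sigma(\pi^\star)$ vanishes at $(\beta,\beta)$ and $(\gamma,\gamma)$, and equals $D$ at $(\beta,\gamma)$. Equating the limiting characteristic functions and cancelling the common Gaussian factor gives
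$$\mathbb Ee^{is\xi+it\zeta}=\mathbb Ee^{is\xi'+it\zeta'-stD}\qquad(s,t\in\mathbb R).\tag{7}$$

**Step 3 (A tilt becomes a shift).** Taking $t=0$ shows that $\xi'$ has the law of $\xi$. By hypothesis, $\xi^+$ has all exponential moments, and $D$ is bounded. For fixed $t$, both sides of
$$\mathbb Ee^{z\xi+it\zeta}=\mathbb Ee^{z\xi'+it(\zeta'+zD)}$$
are therefore analytic on $\mathrm{Re}\,z>0$ and continuous up to the boundary. By (7) they agree on the imaginary axis, so by Schwarz reflection they agree throughout. Take $z=s>0$. Uniqueness of Fourier transforms in $t$ gives, for all Borel sets $B$,
$$\mathbb E\big[e^{s\xi};\ \zeta\in B\big]=\mathbb E\big[e^{s\xi'};\ \zeta'+sD\in B\big].\tag{8}$$

**Step 4 (Tail comparison).** Suppose $\Pr(D>1/\lambda)>0$. Choose $M$ so that $E=\{D>1/\lambda,\ \xi'\ge-M,\ \zeta'\ge-M\}$ has positive probability. Apply (8) with $B=[s/\lambda-M,\infty)$:
$$\Pr(E)\le\mathbb E\big[e^{s(\xi+M)};\ \lambda(\zeta+M)\ge s\big]\le\mathbb E\big[e^{\lambda(\xi^++M)(\zeta^++M)};\ \lambda(\zeta+M)\ge s\big].$$
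The right side tends to $0$ as $s\to\infty$, which is a contradiction. Thus $D\le1/\lambda$ almost surely, and (a) follows.

Under the hypotheses of (b), part (a) applies for every $\lambda$, both to $g$ and to $-g$. ∎

## F The proof of Theorem 4

**Step 1 (Sum rule).** Let $M$ be a monomial and let $B$ be a cube. Put
$$T_B=\sum_{j\in B}e^{i\omega\cdot j}V_j,\qquad M_B=\sum_{j\in B}e^{i\omega\cdot j}(\tau_jM-\mathbb EM).$$
As $B$ grows, summability gives
$$\frac{\mathbb E|T_B|^2}{|B|}\to S(\omega)=0,\qquad \frac{\mathbb E|M_B|^2}{|B|}=O(1),\qquad \frac{\mathbb E[T_B\overline{M_B}]}{|B|}\to\sum_je^{i\omega\cdot j}\,\mathbb E[V_jM].$$
By Cauchy–Schwarz the last limit is zero, so
$$\mathbb E[V_0M]=-\sum_{j\ne0}e^{i\omega\cdot j}\,\mathbb E[V_jM].\tag{9}$$
An equivalent short-range field has the same $S$, so it also satisfies (9).

**Step 2 (Part (a)).** We show that the two fields give every monomial the same mean, by induction on the power of $V_0$. If $V_0$ is absent, the monomial uses one arm per unit and is observable. In (9), every term on the right contains one fewer factor $V_0$ than the left side. This completes the induction.

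Thus $\mathbb E[V_0^k\mathbf 1\{Y_0(a)\in E\}]$ agrees for all $k$ and all measurable $E$. A finite measure with an exponential moment is determined by its moments, so the joint laws agree.

For $M=\phi(Y_0(a))$, Step 1 uses only the autocovariances of $V$ and of $\phi(Y(a))$, and their cross-covariances at nonzero lags. All of these are observable. So (9) holds for this $M$ in every equivalent stationary field.

**Step 3 (Part (b)).** The variable $W_1\cdots W_{l-1}V_0^{k-l}\phi(Y_0(a))$ is a combination of monomials supported within distance $(l-1)r$ of the origin. For these monomials, the terms of (9) with $|j|_\infty>lr$ vanish. Hence
$$\mathbb E\big[W_1\cdots W_{l-1}V_0^{k-l+1}\phi(Y_0(a))\big]=\mathbb E\big[W_1\cdots W_lV_0^{k-l}\phi(Y_0(a))\big].$$
Applying this for $l=1,\dots,k$ gives the formula.

Its right side is a polynomial in $\mathbb EY_0(0)$ and finitely many moments that each use one arm per unit. The inverse-probability-weighted spatial average for each such moment has finitely dependent summands with finite variance. Its error is therefore $O_{\mathbb P}(n^{-1/2})$, and so is the error of the polynomial.

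**Step 4 (Converse).** Let $\sigma^2=\min S>0$. Write $V=V^\circ+\sigma\epsilon$, where $\epsilon$ is standard Gaussian white noise and $V^\circ$ is an independent Gaussian field with spectral density $S-\sigma^2$. In the first field, set $Y(1)=\epsilon$. In the second, let $Y(1)$ be an independent copy of $\epsilon$. Make any further arms constant.

In both fields, the outcomes of units assigned to arm 1 are i.i.d. standard Gaussian and independent of the observed control outcomes. The fields are therefore observationally equivalent. Their cross-arm covariances at the origin are $\sigma$ and $0$.

Finally, each monomial is a finite sum of terms, each the product of a polynomial in $V^\circ$ and a square-integrable function of finitely many noise variables. At large lags, its covariances reduce to linear combinations of covariances of polynomials in $V^\circ$. These are summable by Isserlis' formula, so both fields are short-range. ∎
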